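# The Price of Commonly Known Beliefs in Games with Strategic Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with strategic complements in which each player knows his own parameter, regards the opponents' parameters as independent, and holds a belief about them from a given compact set. If every set contains a stochastically greatest belief, the greatest point rationalizable choices form an equilibrium under commonly known beliefs. We ask how much such equilibria can miss when there is no greatest belief. The answer is a factor $\kappa$ computed from tail probabilities. If it is finite, multiplying the interaction part of the utilities by $\kappa$ produces an equilibrium that bounds all point rationalizable choices. If beliefs have densities and each player's set contains a positive one, no smaller factor works. For each smaller factor there is a smooth, strictly concave game in which nearly every choice is point rationalizable, although only the lowest choice survives in the scaled game under any commonly known beliefs from the sets. A greatest belief is therefore also necessary for equilibria to find the greatest choices in every game. With two players, $\kappa\le e$ when the opponent's information about a log-concave prior is unknown, whereas $\kappa=\infty$ for every relative entropy ball around a positive density.

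## 1 Introduction

In a game with strategic complements, higher choices of the opponents raise the incentive to make a high choice. A central property of these games is that the extreme rationalizable choices form equilibria (Milgrom and Roberts, 1990; see also Vives, 1990). An analyst who wants to know whether a bank run or a wave of adoption is possible can therefore restrict attention to equilibria.

The property persists under incomplete information when the type space is fixed. Van Zandt and Vives (2007) obtain extreme equilibria by iterated best replies, and Balbus, Greinecker, Reffett and Woźny (2025) identify them with the extreme rationalizable choices in large games.

Van Sloun (2025) drops the requirement that beliefs about parameters are commonly known. It is only known that the belief of player $i$ lies in a set $M_i$, in the spirit of Battigalli and Siniscalchi (2003). He assumes that $M_i$ has a greatest and a least element under stochastic dominance, and shows that these two beliefs generate the extreme point rationalizable choices. Under this assumption, an analyst loses nothing at the extremes by trying each belief in turn, treating it as commonly known, and computing equilibria.

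Many natural sets have no greatest element. For example, distinct distributions with the same mean are never ordered. This paper asks how wrong the analyst can then be. We measure the error by a safety factor: by how much must the complementarities be inflated before equilibria under commonly known beliefs cover everything that is point rationalizable?

We determine this factor exactly for compact sets of independent beliefs that satisfy a mild condition at the highest parameter value. Theorem 1 shows that an explicit number suffices, with beliefs that do not depend on the game. Theorem 2 shows that any smaller number can fail completely, even if the analyst chooses the beliefs after seeing the game. This yields a converse to van Sloun's result. It also gives a quantitative role to his condition that the derivatives $\partial^3u_i/\partial c_i\partial c_j\partial c_l$ vanish. If beliefs about each opponent range separately over one set with two-player factor $\kappa$, the $n$-player factor is $\kappa$ under that condition and $\kappa^{n-1}$ without it.

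Several earlier ideas are related. Ui (2024) shows that, in binary global games with a safe choice and maxmin players, the extreme equilibrium cutoff under multiple priors is that of a single prior. Our constructions use many levels of choice, which lets different beliefs matter at different levels. A similar force creates the speculative premium of Harrison and Kreps (1978), which Morris (1996) ties to the absence of a trader who is always the most optimistic. Kunimoto and Yamashita (2020) construct a supermodular game that detects whether two given types are ordered. Our game must instead defeat a whole set of beliefs at once, and keep doing so after it is scaled. Its unraveling argument descends from Rubinstein (1989). Measuring a gap by scaling an uncertainty set about one point is familiar from robust optimization (Bertsimas, Goyal and Sun, 2011). To our knowledge, neither the factor nor its sharpness has been established for rationalizability before.

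Section 2 sets up the model and Section 3 states the results. Section 4 computes the factor for three families of beliefs and studies a joint production game. Section 5 concludes. The results of Section 3 are proved in the appendix.

## 2 Point Rationalizability and Commonly Known Beliefs

### 2.1 Game with Incomplete Information

Throughout, "increasing" is meant weakly.

**Definition 1.** A game $\Gamma$ has players $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a parameter $\theta_i\in[0,1]$, a choice $c_i\in[0,1]$, and a continuous utility function $u_i(\theta_i,c_i,c_{-i})$.

**Definition 2.** For $c_i'>c_i$, write
$$D(\theta_i,c_{-i})=u_i(\theta_i,c_i',c_{-i})-u_i(\theta_i,c_i,c_{-i}).$$
The game has *strategic complements* if every such $D$ is increasing in $(\theta_i,c_{-i})$. Such a game has *order* $r\in\{1,\dots,n-1\}$ if every $D(\theta_i,\cdot)$ is a finite sum of continuous increasing functions, each depending on at most $r$ opponents. It has *submodular spillovers* if every $D(\theta_i,\cdot)$ is submodular.

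Every game with strategic complements has order $n-1$. A smooth one has order 1 if $\partial^3u_i/\partial c_i\partial c_j\partial c_l=0$ for all distinct $i,j,l$, which is van Sloun's condition. It has submodular spillovers if these derivatives are nonpositive.

**Definition 3.** For $\lambda>0$, the *scaled game* $\Gamma^\lambda$ has the utility functions
$$u_i^\lambda(\theta_i,c_i,c_{-i})=u_i(\theta_i,c_i,0)+\lambda\big[u_i(\theta_i,c_i,c_{-i})-u_i(\theta_i,c_i,0)\big].$$

Thus the stand-alone value of a choice is unchanged, and the part due to the opponents is multiplied by $\lambda$.

### 2.2 Point Rationalizability and Equilibrium

A *parameter belief* $f_i=(f_{ij})_{j\ne i}$ consists of Borel probability measures on $[0,1]$. We identify it with their product. A *choice belief* $\beta_i=(\beta_{ij})_{j\neq i}$ consists of Borel maps from $[0,1]$ to $[0,1]$. A choice is *optimal* for $(\theta_i,\beta_i,f_i)$ if it maximizes
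$$\int u_i\big(\theta_i,c_i,(\beta_{ij}(\theta_j))_{j\ne i}\big)\,df_i .$$
Each player has a nonempty set $M_i$ of parameter beliefs, and $M=\prod_iM_i$.

**Definition 4.** Let $P_i^0(\theta_i)=[0,1]$. Let $P_i^k(\theta_i)$ contain the choices that are optimal for $\theta_i$, some $f_i\in M_i$, and some $\beta_i$ with $\beta_{ij}(\theta_j)\in P_j^{k-1}(\theta_j)$ for all $j\neq i$ and $\theta_j$. The *point rationalizable* choices are $P_i(\theta_i\mid\Gamma,M)=\bigcap_kP_i^k(\theta_i)$.

Van Sloun optimizes within $P_i^{k-1}(\theta_i)$. This gives the same sets, because optimal choices exist and the sets decrease with $k$.

**Definition 5.** Let $g=(g_i)_{i\in N}$ be a profile of parameter beliefs. An *equilibrium under $g$* is a profile of Borel maps $s_i:[0,1]\to[0,1]$ such that $s_i(\theta_i)$ is optimal for $(\theta_i,s_{-i},g_i)$ for all $i$ and $\theta_i$.

Here $g$ is commonly known, but it need not come from a common prior. If $g\in M$, induction on $k$ shows that equilibrium choices are point rationalizable under $M$.

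### 2.3 Comparing Parameter Beliefs

For a distribution $f$ on $[0,1]$, let $\bar f(t)=f([t,1])$, with $\bar f(t)=1$ for $t\le0$.

**Definition 6.** The *tail ratio* of $f$ to $g$ is
$$\rho(f,g)=\sup\{\bar f(t)/\bar g(t):\bar f(t)>0\}\in[1,\infty].$$

We have $\rho(f,g)=1$ exactly when $g$ first-order stochastically dominates $f$. A belief $g_i\in M_i$ is *greatest* if $\rho(f_{ij},g_{ij})=1$ for all $f_i\in M_i$ and $j\ne i$.

**Definition 7.** Let
$$R_r(M_i,g_i)=\sup_{f_i\in M_i}\ \max_{\substack{S\subseteq N\setminus\{i\}\\|S|=r}}\ \prod_{j\in S}\rho(f_{ij},g_{ij}),
\qquad
\kappa_r(M)=\max_{i\in N}\ \inf_{g_i\in M_i}R_r(M_i,g_i).$$
For a set $L$ of distributions on $[0,1]$, let $\kappa(L)=\inf_{g\in L}\sup_{f\in L}\rho(f,g)$.

As an example, let $L$ contain the densities with mean $1/2$ that are constant on each third of $[0,1]$. Their values are $(\alpha,3-2\alpha,\alpha)$ with $0\le\alpha\le3/2$. The tails at $1/3$ and $2/3$ are $1-\alpha/3$ and $\alpha/3$, with maxima $1$ and $1/2$. Since tails are piecewise linear,
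$$\kappa(L)=\min_\alpha\max\Big\{\frac3{3-\alpha},\frac3{2\alpha}\Big\}=\frac32,$$
attained by the uniform density.

## 3 The Exact Safety Factor

We use two assumptions on the belief sets.

**Assumption 1.** Each $M_i$ is compact in the topology of weak convergence.

**Assumption 2.** For each $i$, we have $f_{ij}(\{1\})=0$ for all $f_i\in M_i$ and $j\ne i$. Moreover, some $f_i^0\in M_i$ satisfies $\bar f^0_{ij}(t)>0$ for all $j\ne i$ and $t<1$.

Assumption 2 holds if all beliefs have densities and each player has one belief whose densities are positive. We do not require $M_i$ to be convex, or to be a product across opponents.

**Lemma 1.** *Under Assumption 1, the infimum in $\kappa_r(M)$ is attained for each player. Moreover, $\kappa_r(M)=1$ if and only if every $M_i$ has a greatest belief.*

The first theorem shows that the factor suffices. It requires neither concavity nor unique optimal choices.

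**Theorem 1.** *Let $\Gamma$ have strategic complements and order $r$. Let $g$ be a profile of parameter beliefs, and let $\lambda<\infty$ satisfy $\lambda\ge R_r(M_i,g_i)$ for all $i$. Then $\Gamma^\lambda$ has an equilibrium $s$ under $g$ such that*
$$P_i(\theta_i\mid\Gamma,M)\subseteq[0,s_i(\theta_i)]\qquad\text{for all } i \text{ and }\theta_i .$$
*If $\Gamma$ has submodular spillovers, $R_r$ can be replaced by $R_1$.*

Under Assumption 1, if $\kappa_r(M)$ is finite, we can thus take $\lambda=\kappa_r(M)$ and one profile $g\in M$ for all games of order $r$. The main result is that nothing smaller works.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $1\le r\le n-1$, $1\le\lambda<\kappa_r(M)$ and $0<\varepsilon<1$. There is a game $\Gamma$ such that both $\Gamma$ and $\Gamma^\lambda$ have strategic complements, order $r$, and $C^\infty$ utilities that are strictly concave in the own choice, and such that for all $i$ and $\theta_i$:*

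*(a) $[0,1-\varepsilon]\subseteq P_i(\theta_i\mid\Gamma,M)$;*

*(b) $P_i(\theta_i\mid\Gamma^\lambda,\{g\})=\{0\}$ for every $g\in M$.*

The gap arises because rationalizability lets each parameter value of a player hold its own belief. The game poses finitely many tests of the opponents' tail probabilities, each at a different parameter value. Every test is passed by some belief, but no belief passes them all.

The difficulty is to make a single failed test decisive, since scaling tends to compensate for small losses of support. We transmit the outcome of each test through rare, high parameter values. A failure then changes a probability by far more than the factor $\lambda$, and it spreads until all positive choices have unraveled.

By Theorem 1, part (b) remains true if $\{g\}$ is replaced by any product of subsets of the $M_i$ that have greatest beliefs. In particular, the analyst gains nothing from beliefs in $M_i$ that increase with the own parameter, as in Van Zandt and Vives (2007).

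**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Every $M_i$ has a greatest belief.*

*(b) In every game with strategic complements, the greatest point rationalizable choices exist and form an equilibrium under some $g\in M$.*

*(c) In every smooth game with strategic complements and order 1, if zero is the only equilibrium under each $g\in M$, then zero is the only point rationalizable choice.*

The implication from (a) to (b) is essentially van Sloun's theorem combined with the standard limit argument. The converse is the new part.

**Corollary 2.** *Let $M_i=L^{n-1}$ for all $i$, and let Assumptions 1 and 2 hold. The exact factor is $\kappa(L)^r$ for games of order $r$. It is $\kappa(L)$ for games with submodular spillovers and $\kappa(L)^{n-1}$ for all games with strategic complements.*

Van Sloun's third-order condition can therefore be weakened to an inequality at no cost. If $\kappa(L)>1$, removing it makes the factor exponential in the number of players.

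## 4 Applications

### 4.1 Three Families of Beliefs

Let $\pi$ have a positive density on $(0,1)$. Let $L_\pi$ be its set of mean-preserving contractions. These are the distributions $f$ with
$$\int_x^1\bar f\le\int_x^1\bar\pi\quad\text{for all }x\in[0,1],$$
with equality at $x=0$. This set describes a player who knows the prior of an opponent's value, but not how well the opponent is informed about it. The parameter is then the opponent's posterior mean.

For $\xi>0$, let $B_\xi$ contain the distributions whose relative entropy with respect to $\pi$ is at most $\xi$.

Both sets are compact and contain $\pi$. Members of $B_\xi$ have densities, and $f\in L_\pi$ implies $f(\{1\})\le\bar\pi(x)$ for all $x<1$. Hence both satisfy Assumptions 1 and 2.

**Proposition 1.**

*(a) If $L$ is compact and convex with affine dimension $d$, then $\kappa(L)\le d+1$. This bound cannot be improved.*

*(b) If $\bar\pi$ is log-concave, then $\kappa(L_\pi)\le e$. If $\bar\pi(t)=(1-t)^b$ with $b>0$, then $\kappa(L_\pi)=(1+1/b)^b$. In particular, the uniform prior gives $2$, and $e$ cannot be improved.*

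*(c) For every $\xi>0$, $\kappa(B_\xi)=\infty$.*

*Proof.* (a) Let $d\ge1$. By the Minkowski–Radon theorem (see Grünbaum, 1963), the centroid $g$ of $L$ satisfies $g+(g-f)/d\in L$ for all $f\in L$. So $(d+1)g-f$ is a nonnegative measure, and $\rho(f,g)\le d+1$.

For sharpness, divide $[0,1]$ into $d+2$ equal cells, with uniform distributions $\nu_0,\dots,\nu_{d+1}$ from left to right. For $\delta\in(0,1)$, let $L$ be the convex hull of
$$f_k=(1-\delta^k)\nu_0+\delta^k\nu_k,\qquad k=1,\dots,d+1.$$
Any $g\in L$ gives weight at most $1/(d+1)$ to some $f_k$. At the left endpoint $t$ of cell $k$, we have $\bar f_k(t)=\delta^k$ and $\bar g(t)\le\delta^k\big(\frac1{d+1}+\delta\big)$. Let $\delta\to0$.

(b) We use the classical maximal bound for mean-preserving contractions (Blackwell and Dubins, 1963). For $f\in L_\pi$ and $x<t$, where $x$ may be negative,
$$(t-x)\bar f(t)\le\int_x^1\bar f\le\int_x^1\bar\pi. \tag{1}$$
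Fix $t\in(0,1)$. Log-concavity gives $\nu>0$ with $\bar\pi(y)\le\bar\pi(t)e^{-\nu(y-t)}$ for all $y\le1$. Taking $x=t-1/\nu$ in (1) yields $\bar f(t)\le e\,\bar\pi(t)$. So $g=\pi$ achieves $e$.

For the power prior, choose $x$ with $1-x=(1+1/b)(1-t)$. Then (1) gives $\bar f(t)\le(1+1/b)^b\bar\pi(t)$. For $t$ large enough that $x\ge0$, equality is attained by pooling $[x,1]$ at its conditional mean, which is $t$. Thus, if $g\in L_\pi$ achieves the factor $\lambda$, then $\lambda\bar g\ge(1+1/b)^b\bar\pi$ near $1$. Integrating and using $\int_t^1\bar g\le\int_t^1\bar\pi$ gives $\lambda\ge(1+1/b)^b$.

(c) Let $\ell(t)=-\ln\bar\pi(t)$ and $\alpha=\min\{1,\xi/\ell(t)\}$. By convexity of relative entropy, $(1-\alpha)\pi+\alpha\,\pi(\cdot\mid[t,1])$ lies in $B_\xi$. Hence
$$\max_{f\in B_\xi}\bar f(t)\ge\min\{1,\xi/\ell(t)\}. \tag{2}$$
Now let $g\in B_\xi$ have density $\psi$ with respect to $\pi$. Jensen's inequality gives
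$$\bar g(t)\,\ell(t)\le\int_{[t,1]}\psi\ln\psi\,d\pi-\bar g(t)\ln\bar g(t)\longrightarrow0\quad\text{as }t\to1. \tag{3}$$
Together, (2) and (3) give $\sup_f\rho(f,g)=\infty$. ∎

### 4.2 A Joint Production Game

The gap also appears in a simple game. Two players have utilities
$$u_i^\lambda=\lambda\min\{c_i,\ \theta_i,\ c_j^{\,a}\}-\gamma(\theta_i)\,c_i,\qquad a>1 .$$
Output is limited by own effort, own ability, and the partner's input. The unit cost $\gamma$ is continuous and strictly decreasing, with $\gamma(1)=0$. The game has strategic complements for every $\lambda>0$. Let $M_1=M_2=L$ be compact, and let $E(t)=\max_{f\in L}\bar f(t)$. We need two observations.

*(i) If $\lambda E(\theta^{1/a})\ge\gamma(\theta)$ for all $\theta\ge\theta_0$, then full effort $c_i=\theta_i$ is point rationalizable for all $\theta_i\ge\theta_0$.*

Zero is optimal against zero, so it survives every round. Suppose that the opponent chooses $\theta_j$ if $\theta_j\ge\theta_0$, and zero otherwise. Give $\theta_i\ge\theta_0$ a belief that attains $E(\theta_i^{1/a})$. His marginal utility is then nonnegative below $\theta_i$ and nonpositive above it. By induction, full effort survives every round.

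*(ii) Suppose that there are pairs $(t_1,t_2)\in[0,1)^2$ arbitrarily close to $(1,1)$ with $\lambda\bar g_{ij}(t_j)<\gamma(t_i)$ for both players. Then in every equilibrium under $g$, all parameters below $1$ choose zero.*

Fix such a pair. Let $x$ be the supremum of $s_i(\theta_i)$ over both players and $\theta_i<t_i$. Effort above ability is wasted, so $x<1$. For $\theta_i<t_i$, marginal utility above $x^a$ is at most $\lambda\bar g_{ij}(t_j)-\gamma(t_i)<0$. Hence $x\le x^a$, and $x=0$.

**Unknown information.** Let $\pi$ be uniform, $L=L_\pi$ and $\gamma(\theta)=1-\theta$. Then $E(t)=2(1-t)$ for $t\ge1/2$. Since $a(1-\theta^{1/a})\ge1-\theta$, observation (i) applies with $\theta_0=1/2$ whenever $\lambda\ge a/2$.

Now take $\lambda<1$ and any $g\in M$. In the square $[1-y,1)^2$, each of the two inequalities in (ii) fails on an area of at most
$$\lambda\int_{1-y}^1\bar g_{ij}\le\lambda y^2/2.$$
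So both hold somewhere in the square, and (ii) applies.

Production is thus rationalizable from $\lambda=a/2$ onward, but under commonly known beliefs it requires $\lambda\ge1$. As $a\to1$, the ratio tends to the exact factor $2$.

**A relative entropy ball.** Let $\pi$ be uniform and $L=B_\xi$ with $\xi\le1$. Take $a=2$ and $\gamma(\theta)=1/(1-\ln(1-\theta))$. We have $\ell(\sqrt\theta)\le\ln2-\ln(1-\theta)\le1/\gamma(\theta)$, so (2) gives $E(\sqrt\theta)\ge\xi\gamma(\theta)$. By (i), full effort is point rationalizable for every parameter once $\lambda\ge1/\xi$.

By (3), however, $\bar g_{ij}(t)/\gamma(t)\to0$ for every $g\in M$. So (ii) applies with $t_1=t_2$. Under commonly known beliefs nothing is produced, almost surely, however large $\lambda$ is.

## 5 Discussion and Conclusion

Under Assumptions 1 and 2, an analyst can safely treat beliefs as commonly known, in all games of order $r$, exactly when the complementarities are inflated by at least $\kappa_r(M)$. The required factor depends strongly on how the uncertainty is described. Reflecting parameters and choices gives the corresponding results for the lowest choices. These use lower tails, scaling about the highest choices, and Assumption 2 at $0$.

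The results have limitations. The factor is a worst case over games, and a particular game may need less. Sharpness relies on rare high parameter values, so we do not determine the exact factor for finite parameter sets. We also do not treat correlated parameter beliefs or strategic substitutes.

## 6 Appendix

We begin with a comparison of expectations. The sampling argument in part (b) is standard for submodular functions; see Feige, Mirrokni and Vondrák (2011).

**Lemma 2.** *Let $f=\prod_{j=1}^mf_j$ and $g=\prod_{j=1}^mg_j$ be product distributions on $[0,1]^m$. Let $h$ be bounded, Borel, nonnegative and increasing.*

*(a) If $h$ depends only on the coordinates in $S$, and these have finite tail ratios, then $\int h\,df\le\prod_{j\in S}\rho(f_j,g_j)\int h\,dg$.*

*(b) If $h$ is submodular and $\rho(f_j,g_j)\le\lambda<\infty$ for all $j$, then $\int h\,df\le\lambda\int h\,dg$.*

*Proof.* (a) In one dimension, each nonempty set $\{h>y\}$ has the form $[t,1]$ or $(t,1]$. Its $f$-probability is at most $\rho(f,g)$ times its $g$-probability, by a limit in the second case. Integrate over $y\ge0$. In general, replace one coordinate at a time using Fubini's theorem.

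(b) Draw $X$ from $f$. Independently, let $J$ contain each index independently with probability $1/\lambda$. Write $X_J$ for $X$ with the coordinates outside $J$ set to zero. Each $g_j$ stochastically dominates the $j$-th coordinate of $X_J$. Hence $\int h\,dg\ge\mathbb E\,h(X_J)$ by (a).

Telescoping and submodularity give
$$h(X_J)\ge h(0)+\sum_{j\in J}\big[h(X_{\{1,\dots,j\}})-h(X_{\{1,\dots,j-1\}})\big].$$
Therefore $\mathbb E\,h(X_J)\ge h(0)+\big(\mathbb E\,h(X)-h(0)\big)/\lambda\ge\mathbb E\,h(X)/\lambda$. ∎

### Proof of Lemma 1

For $\lambda\ge1$, the inequality $\bar f\le\lambda\bar g$ is preserved under weak limits. It passes to the limit at common continuity points, and extends to all points by left-continuity. So $\rho$ is lower semicontinuous with values in $[1,\infty]$. The same then holds for $R_r(M_i,\cdot)$, which attains its minimum on $M_i$. Finally, $R_r(M_i,g_i)=1$ exactly when $g_i$ is greatest. ∎

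### Proof of Theorem 1

We use the following elementary case of Topkis's (1978) theorem. If $U,V$ are continuous on $[0,1]$ and $V(c')-V(c)\ge U(c')-U(c)$ for all $c'>c$, then the greatest maximizer of $V$ is at least every maximizer of $U$.

Set $v_i^0=s_i^0\equiv1$, and define two sequences.

- Let $v_i^k(\theta_i)$ be the supremum, over $f_i\in M_i$, of the greatest optimal choice in $\Gamma$ for $(\theta_i,v_{-i}^{k-1},f_i)$.
- Let $s_i^k(\theta_i)$ be the greatest optimal choice in $\Gamma^\lambda$ for $(\theta_i,s_{-i}^{k-1},g_i)$.

Each $v_i^k$ is increasing, by Topkis's theorem. Each $s_i^k$ is upper semicontinuous, by Berge's maximum theorem. So all these maps are Borel. Induction with Topkis's theorem gives $P_i^k(\theta_i)\subseteq[0,v_i^k(\theta_i)]$ and $s^{k+1}\le s^k$.

We claim that $v^k\le s^k$. Assume this for $k-1$. Fix $i$, $\theta_i$, $f_i\in M_i$ and $c_i'>c_i$, and suppress $\theta_i$ in $D$. The function
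$$h(\theta_{-i})=D\big(v_{-i}^{k-1}(\theta_{-i})\big)-D(0)$$
is a sum of nonnegative increasing functions, each of at most $r$ coordinates. Under submodular spillovers it is submodular. In either case, Lemma 2 gives
$$\int D(v_{-i}^{k-1})\,df_i\ \le\ D(0)+\lambda\int h\,dg_i\ \le\ D(0)+\lambda\int\big[D(s_{-i}^{k-1})-D(0)\big]\,dg_i .$$
The right side is the expected gain from $c_i'$ over $c_i$ in $\Gamma^\lambda$. Apply Topkis's theorem and take the supremum over $f_i$ to obtain the claim.

Let $s=\lim_ks^k$. By continuity and bounded convergence, the optimality of $s_i^k(\theta_i)$ against $s_{-i}^{k-1}$ passes to the limit. So $s$ is an equilibrium of $\Gamma^\lambda$ under $g$, and it bounds all point rationalizable choices. ∎

### Proof of Theorem 2

Choose $\delta\in(0,1)$ with $\mu:=\lambda/(1-\delta)<\kappa_r(M)$. Relabel the players so that $R_r(M_1,g_1)>\mu$ for all $g_1\in M_1$. We use repeatedly that $f\mapsto\bar f(t)$ is upper semicontinuous.

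**Step 1: finitely many tests.** A *test* is a pair $(S,t)$ with $S\subseteq N\setminus\{1\}$, $|S|=r$ and $t\in[0,1)^S$. A belief $g_1$ *fails* it at tolerance $\eta>0$ if
$$\mu\prod_{j\in S}\bar g_{1j}(t_j-\eta)<\max_{f_1\in M_1}\prod_{j\in S}\bar f_{1j}(t_j). \tag{4}$$

Fix $g_1\in M_1$. Since $R_r(M_1,g_1)>\mu$, inequality (4) holds with $\eta=0$ for some $(S,t)$. Here all $t_j<1$, because no belief has an atom at $1$. By left-continuity, (4) also holds for small $\eta>0$.

For a fixed test and tolerance, the failing beliefs form an open set, and this set grows as $\eta$ decreases. By compactness there are finitely many tests and an $\eta_0>0$ such that every $g_1\in M_1$ fails one of them at every tolerance $\eta\le\eta_0$.

**Step 2: a system of gates.** A *gate* $q$ has an owner $o(q)\in N$, a threshold $\tau_q\in[0,1)$, and a set $I(q)$ of between one and $r$ input gates. The owners of the inputs differ from each other and from $o(q)$. Gates with the same owner have distinct thresholds, and every player owns a gate with threshold $0$.

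We use one of two systems. Indices are taken modulo $K$, and the numbers $T_1<\dots<T_K$ are chosen below.

*Case $r=1$.* A test is a pair $(j,t)$. Add the tests $(j,0)$ for all $j\ne1$. List the distinct tests as $(j_1,t_1),\dots,(j_K,t_K)$, so that those with the same $j$ form a consecutive *group* in which $t$ decreases. Set $T_1=0$. The gates are as follows.

| Gate | Owner | Threshold | Input |
|---|---|---|---|
| $a_k$ | $j_k$ | $t_k$ | $b_{k-1}$ |
| $b_k$ | $1$ | $T_k$ | $a_k$ |

*Case $r\ge2$.* Now $n\ge3$. List the tests as $(S_k,t^k)$, $k=1,\dots,K$, repeating one if necessary so that $K$ is even. Take $T_1\in(0,1)$ above all $t_j^k$. There is a gate $a_{j,t}$ for each $j\in N$ with $t=0$, and for each pair $(j,t)$ of the form $(j,t_j^k)$ with $j\in S_k$.

| Gate | Owner | Threshold | Inputs |
|---|---|---|---|
| $a_{j,t}$ | $j$ | $t$ | $y_1$ if $j\ne3$, and $y_2$ if $j=3$ |
| $b_k$ | $1$ | $T_k$ | $a_{j,t_j^k}$ for $j\in S_k$ |
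| $y_k$ | $2$ if $k$ is even, $3$ if $k$ is odd | $T_k$ | $b_{k-1}$ and $y_{k-1}$ |

In both cases, call the gates $b_k$ and $y_k$ *signals of rank $k$*. Let $Q$ be the total number of gates, and define
$$W(t)=\max_i\max_{j\ne i}\max_{f_i\in M_i}\bar f_{ij}(t),\qquad \omega(t)=\min_i\prod_{j\ne i}\bar f^0_{ij}(t).$$
By Assumption 2, $\omega(t)>0$ for $t<1$. Also $W(t)\to0$ as $t\to1$, by Dini's theorem for upper semicontinuous functions. Starting from $T_1$, we can therefore choose $T_1<T_1'<T_2<\dots<T_K<T_K'<1$ with
$$\mu\,W(T_k')<\omega(T_k)/Q\qquad\text{for all }k. \tag{5}$$

**Step 3: the game.** For each gate $q$, with owner $i$, let
$$z_q=1-\varepsilon+\varepsilon\tau_q,\qquad w_q=\max_{f_i\in M_i}\prod_{p\in I(q)}\bar f_{i,o(p)}(\tau_p)>0 .$$
Choose $\eta>0$ smaller than $\eta_0$, than $1-\varepsilon$, and than every $T_{k+1}-T_k'$. Require also that $|z_q-z_{q'}|>2\eta$ for distinct gates with the same owner.

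Let $\phi:\mathbb R\to[0,1]$ be $C^\infty$ and increasing, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$. Define $\Gamma$ by $u_i(\theta_i,0,c_{-i})=0$ and
$$\frac{\partial u_i}{\partial c_i}=\sum_{q:\,o(q)=i}\frac{\phi(\theta_i-\tau_q)\,\phi(z_q-c_i)}{w_q}\prod_{p\in I(q)}\phi(c_{o(p)}-z_p)\ -\ (1-\delta+\delta c_i). \tag{6}$$

The sum vanishes at $c_{-i}=0$, because $z_p>\eta$. Hence $\Gamma^\lambda$ is obtained by multiplying the sum by $\lambda$, and zero is optimal against zero in both games.

Each summand is increasing in $(\theta_i,c_{-i})$, is decreasing in $c_i$, and involves at most $r$ opponents. So both games are smooth and strictly concave in the own choice, with strategic complements and order $r$.

**Step 4: proof of (a).** Let
$$\sigma_i(\theta_i)=\max\{z_q:o(q)=i,\ \tau_q\le\theta_i\}\ge1-\varepsilon .$$
We show by induction that $[0,\sigma_i(\theta_i)]\subseteq P_i^k(\theta_i)$ for all $i$ and $\theta_i$. This is clear for $k=0$.

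Let $q$ attain $\sigma_i(\theta_i)$, and let $f_i$ attain $w_q$. For each input $p$ of $q$, we have $\sigma_{o(p)}\ge z_p$ on $[\tau_p,1]$. So against $\sigma_{-i}$, the term of $q$ in (6) has expectation at least $1$ whenever $c_i\le z_q$. Marginal cost is below $1$ there. Hence the optimal choice is at least $z_q$.

By the induction hypothesis, the choice beliefs $\alpha\sigma_{-i}$ with $\alpha\in[0,1]$ are admissible in round $k$. The unique optimal choice is continuous in $\alpha$ and equals $0$ at $\alpha=0$. The intermediate value theorem completes the induction.

**Step 5: properties of equilibria.** Fix $g\in M$ and an equilibrium $s$ of $\Gamma^\lambda$ under $g$. For each gate $p$, let
$$A_p=\{\theta: s_{o(p)}(\theta)>z_p-\eta\}.$$
Define the *load* of a gate $q$ with owner $i$ as
$$x_q=\frac\mu{w_q}\prod_{p\in I(q)}\int\phi\big(s_{o(p)}(\theta)-z_p\big)\,dg_{i,o(p)}(\theta).$$
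Then
$$x_q\le\frac\mu{w_q}\prod_{p\in I(q)}g_{i,o(p)}(A_p). \tag{7}$$
Call $q$ *negligible* if $x_q<1/Q$. Any set of negligible gates has total load below $1$.

If $s_i(\theta)>0$, expected marginal utility is nonnegative at $s_i(\theta)$. Since marginal cost is at least $1-\delta$, this implies
$$\sum_{q:\,o(q)=i}\phi(\theta-\tau_q)\,\phi\big(z_q-s_i(\theta)\big)\,x_q\ge1. \tag{8}$$
Suppose that $\theta\in A_p$ and $o(p)=i$. A nonzero term in (8) requires $\tau_q<\theta+\eta$ and $z_q>z_p-2\eta$. By the choice of $\eta$, the latter means $\tau_q\ge\tau_p$. Therefore
$$\theta\in A_p\quad\Longrightarrow\quad\sum\{x_q:\ o(q)=o(p),\ \tau_p\le\tau_q<\theta+\eta\}\ge1. \tag{9}$$
In particular, $A_p\subseteq(\tau_p-\eta,1]$.

**Claim.** *If all inputs of $q$ are signals of the same rank, and one of them has load below $1$, then $q$ is negligible.*

Let $p$ be that input and $k$ its rank. Every gate of $o(p)$ with a higher threshold is a signal of higher rank. If $k=K$, then (9) shows that $A_p$ is empty. Otherwise, it shows that every $\theta\in A_p$ exceeds $T_{k+1}-\eta>T_k'$. Moreover, $w_q\ge\omega(T_k)$. By (7) and (5),
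$$x_q\le\mu W(T_k')/\omega(T_k)<1/Q,$$
which proves the Claim.

**Step 6: unraveling.** By Step 1, $g_1$ fails some test $k$ at tolerance $\eta$. We show that all gates of players other than $1$ are negligible.

*Case $r\ge2$.* The right side of (4) equals $w_{b_k}$. Since $A_p\subseteq(\tau_p-\eta,1]$, inequalities (4) and (7) give $x_{b_k}<1$. By the Claim, $y_{k+1}$ is negligible. Applying it again, so are $y_{k+2},y_{k+3},\dots$, around the whole cycle. In particular, $y_1$ and $y_2$ have loads below $1$. So every $a_{j,t}$ is negligible as well.

*Case $r=1$.* Let $j=j_k$, and let $l\ge k$ be the last index in its group. We show by induction that $x_{b_m}<1$ for $m=k,\dots,l$.

Suppose that this holds for $k,\dots,m-1$, which is vacuous when $m=k$. By the Claim, $a_{k+1},\dots,a_m$ are negligible. These are exactly the gates of $j$ with thresholds in $[t_m,t_k)$. So (9) gives $A_{a_m}\subseteq(t_k-\eta,1]$. Also $w_{b_m}\ge w_{b_k}$, because $t_m\le t_k$. By (7) and (4),
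$$x_{b_m}\le\mu\,\bar g_{1j}(t_k-\eta)/w_{b_k}<1 .$$

Next, suppose that the last $b$-gate of some group has load below $1$. Consider the following group in cyclic order, with indices $k',\dots,l'$. By the Claim, $a_{k'}$ is negligible.

Suppose that $a_{k'},\dots,a_m$ are negligible, where $k'\le m\le l'$. These are all the gates of their owner with threshold at least $t_m$, so (9) shows that $A_{a_m}$ is empty. Then $x_{b_m}=0$, and $a_{m+1}$ is negligible by the Claim. By induction, all $a$-gates of this group are negligible, and its last $b$-gate has load zero.

Start from $b_l$ and go once around the cycle, ending with the group of $k$. This shows that every $a$-gate is negligible.

In both cases, (8) now forces $s_j\equiv0$ for all $j\ne1$. Hence $s_1\equiv0$ too, and zero is the only equilibrium of $\Gamma^\lambda$ under $g$. Finally, apply Theorem 1 to the game $\Gamma^\lambda$, with belief sets $\{g_i\}$ and factor $1$. It gives $P_i(\theta_i\mid\Gamma^\lambda,\{g\})=\{0\}$, which proves (b). ∎

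### Proof of Corollaries 1 and 2

Under (a) of Corollary 1, apply Theorem 1 with the greatest beliefs and $\lambda=1$. The resulting equilibrium bounds the point rationalizable choices and is itself point rationalizable. This gives (b), which implies (c). If (a) fails, then $\kappa_1(M)>1$ by Lemma 1. Theorem 2 with $r=\lambda=1$ then contradicts (c).

For Corollary 2, the components of $f_i$ and $g_i$ can be chosen separately, so $\kappa_r(M)=\kappa(L)^r$. Apply Theorems 1 and 2, noting that games of order 1 have submodular spillovers. ∎
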